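# Forgetting vs Exploration vs Risk: The Long-Run Regret of ε-Greedy Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning is commonly run with a constant step size $\alpha$ and $\varepsilon$-greedy action selection. This paper determines how much return it then loses permanently. For episodic problems with $H$ steps, $A$ actions and total reward in $[0,1]$, the worst-case long-run regret per episode is of order $\min\{1,\,H\varepsilon+\sqrt{H\alpha\log(A/\varepsilon)}\}$, with universal constants and for all values of the four parameters. The analysis adapts the argument behind the risk-averse MIN bandit algorithm, and shows that Q-learning is itself risk averse, at a level set by $\alpha\log(A/\varepsilon)$. In the limit of small steps, the risk criterion that it maximizes in bandits is identified exactly, and the sharp leading constant of the regret is obtained for tree-structured problems.

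## 1 Introduction

Q-learning (Watkins and Dayan, 1992) is the reference model-free algorithm of reinforcement learning. Its convergence theory calls for decreasing step sizes. Its textbook form (Sutton and Barto, 2018) uses a constant step size $\alpha$, so that old data are forgotten, and selects actions by the $\varepsilon$-greedy rule. The estimates then fluctuate forever, and the agent suffers a permanent loss of return.

This paper is concerned with the size of that loss. When the data come from a fixed behavior policy, the fluctuations are well understood. Under $\varepsilon$-greedy selection they act back on the data: an underestimated action is seldom tried, so the error lasts. To my knowledge no matching bounds are available in this case, and it has remained open which pairs $(\alpha,\varepsilon)$ make the loss vanish (section 2).

The question is settled here with an idea from risk-aware bandits, namely the analysis of the MIN algorithm by Galichet, Sebag and Teytaud (2013) (section 3). In every episodic problem, Q-learning is shown to earn nearly the best *entropic value at risk* of level $H\alpha\log(A/\varepsilon)$ (section 4). Explicit problems show that the resulting regret bound is tight (section 5). The worst-case long-run regret is thus, up to universal constants,

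$$\min\Big\{1,\ H\varepsilon+\sqrt{H\alpha\log(A/\varepsilon)}\Big\}.\tag{1}$$

In particular, it vanishes if and only if both $H\varepsilon$ and $H\alpha\log(A/\varepsilon)$ do. The last section discusses what remains open.

## 2 State of the art

This section fixes the setting, then surveys what is known about constant step sizes and about the risk attitude of learning rules.

### 2.1 Formal background

A Markov decision process (MDP) has $S$ states, split into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$, and $A\ge2$ actions. Playing $a$ in $s\in\mathcal S_h$ yields an outcome $(r,s')$ drawn from a law depending on $(s,a)$. The reward $r$ is nonnegative. The successor $s'$ belongs to $\mathcal S_{h+1}$ or is an additional terminal state, which it must be if $h=H$. The terminal state is absorbing, and all its rewards and values are $0$.

The largest remaining reward, $\bar G(s)=\max_a\operatorname{ess\,sup}\,(r+\bar G(s'))$, is assumed to be at most $1$ in every state. The return of a policy $\pi$ is denoted $G^\pi$, and $V^*=\max_\pi\mathbb E G^\pi$.

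Let $\alpha,\varepsilon\in(0,1]$. Q-learning starts episode $t$ with a table $Q^t$, where $Q^1$ has arbitrary entries in $[0,1]$. Write $V^t(s)=\max_aQ^t(s,a)$. At each step the algorithm *explores* with probability $\varepsilon$, by playing a uniformly drawn action. Otherwise it plays the *greedy* action, which maximizes $Q^t(s,\cdot)$, with ties broken in a fixed order. The pair just played is updated by

$$Q^{t+1}(s,a)=(1-\alpha)Q^t(s,a)+\alpha\big(r+V^t(s')\big).$$

By induction, $0\le Q^t(s,a)\le1+\bar G(s)\le2$.

The states, actions and return of episode $t$ are denoted $s_h^t$, $a_h^t$ and $G_t$. The long-run return and the long-run regret are

$$J=\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E G_t,\qquad \mathcal R=V^*-J.$$

Throughout the paper,

$$\delta=\varepsilon/A,\qquad c=\alpha\log(1/\delta).$$

The *small-step limit* is $\alpha\to0$ with the MDP, the initial table and $c>0$ fixed, so that $\varepsilon=Ae^{-c/\alpha}$.

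The randomness is realized by independent i.i.d. sequences. Each pair has a sequence of outcomes, read once per play. Each state has a sequence of exploration decisions, read once per visit.

### 2.2 Related work

Error bounds for Q-learning with a constant step size go back to Beck and Srikant (2012). For a fixed behavior policy, Li et al. (2020) give high-probability bounds in which the step size depends only logarithmically on the length of the run. Zhang and Xie (2024), also for a fixed behavior policy, prove convergence to a stationary law and expand its bias in $\alpha$.

Nanda and Chen (2025) let the behavior depend on the table, through a mixture of a softmax and a uniform policy. Their steady-state bound on the squared error has a term of order $\alpha(A/\varepsilon)^{3r+1}$, with $r$ a reachability parameter, and they leave the $\varepsilon$-greedy rule open. Singh et al. (2026) bound the regret of a smoothed $\varepsilon$-greedy rule with decaying parameters. These works concern discounted MDPs, so their bounds are not directly comparable with (1).

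That $\varepsilon$-greedy exploration can take exponentially long to solve a "combination lock" is classical (Whitehead, 1991; Jin et al., 2018). This is a transient effect. The locks of section 5 produce a permanent loss, whatever the initial table.

Another line of work studies the *hot stove effect*, whereby learners come to avoid noisy options (Denrell and March, 2001). For one-step problems, Sarin and Vahid (1999) show that the greedy rule with a constant step size and no exploration settles on the max-min action, if its initial estimates are not too low. Denrell (2007) computes long-run choice probabilities under softmax selection. Haupt and Narayanan (2024) show that $\varepsilon$-greedy with sample averages prefers a sure reward to a symmetric gamble with the same mean.

Two risk criteria will be needed. The entropic certainty equivalent (Howard and Matheson, 1972) and the entropic value at risk (Ahmadi-Javid, 2012) of a bounded reward $X$ are

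$$e_\beta(X)=-\frac1\beta\log\mathbb E e^{-\beta X},\qquad \mathrm{EVaR}_b(X)=\sup_{\beta>0}\Big\{e_\beta(X)-\frac b\beta\Big\},$$

with $e_0(X)=\mathbb EX$. The first is continuous and nonincreasing in $\beta\in\mathbb R$. The second is the smallest mean over all laws within relative entropy $b$ of the law of $X$.

## 3 Overview of the approach

This section gives the intuition behind the proofs and introduces the relevant risk criterion.

MIN plays the arm whose smallest observed reward is largest. Its analysis rests on two facts. Firstly, the index of the best arm never falls below the essential infimum of that arm, which sets a *floor* under the index of any selected arm. Secondly, an inferior arm falls below this floor after a geometric number of plays, and is then *abandoned*.

A forgetful estimate behaves similarly. Fed with i.i.d. copies $X_n$ of $X\in[0,1]$, and started anywhere in $[0,1]$, it lies after $n$ plays within $(1-\alpha)^n$ of the stationary sequence

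$$Z_n=\sum_{i\ge0}w_iX_{n-i},\qquad w_i=\alpha(1-\alpha)^i.\tag{2}$$

Write $Z=Z_0$. An abandoned action waits about $1/\delta$ visits for its next play. Dips of $Z$ with probability well below $\delta$ therefore take a negligible share of the time, while dips with probability well above $\delta$ can take most of it. The $\delta$-quantile of $Z$ thus plays the role of the essential infimum in MIN. At depth $H$ the wait can reach $\delta^{-H}$ episodes, and the relevant quantile has order $\delta^H$.

In the small-step limit these two quantiles tend to $\rho_c(X)$ and $\rho_{Hc}(X)$, where

$$g_\theta(X)=\int_0^1e_{\theta x}(X)\,dx,\qquad \rho_b(X)=\sup_{\theta>0}\Big\{g_\theta(X)-\frac b\theta\Big\}.$$

One has $\mathrm{EVaR}_b\le\rho_b\le\mathbb E$. As $b$ grows from $0$ to $\infty$, the criterion $\rho_b$ moves from the mean to the essential infimum, which is the target of MIN.

## 4 Analysis

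This section proves the upper bounds, starting with two lemmas. The first puts a floor under the average estimate at the initial state. The second shows that the agent collects, on average, what it estimates.

**Lemma 4.1.** *Let $\beta>0$. There is a constant $B$ independent of $T$, with $B\le SA$ if $Q^1\equiv1$, such that for every policy $\pi$ and every $T$,*

$$\frac1T\sum_{t\le T}\mathbb E V^t(s_1)\ \ge\ e_\beta(G^\pi)-\frac{Hc}\beta-H\alpha-\frac B{\beta T}.$$

*Proof.* Define backward $q(s,a)=e_\beta(r+v(s'))$ and $v(s)=\max_aq(s,a)$. By induction, $0\le q(s,a)\le\bar G(s)\le1$ and $v(s_1)\ge e_\beta(G^\pi)$. With $\lambda=\beta/\alpha$, set

$$\Phi^t(s,a)=e^{\lambda(q(s,a)-Q^t(s,a))},\qquad\Psi^t(s)=e^{\lambda(v(s)-V^t(s))}.$$

Both equal $1$ at the terminal state. Let $\phi_h$ and $\psi_h$ be the averages over $t\le T$ of $\mathbb E\Phi^t(s_h^t,a_h^t)$ and $\mathbb E\Psi^t(s_h^t)$. Thus $\psi_{H+1}=1$.

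If $a$ maximizes $q(s,\cdot)$, then $\Psi^t(s)\le\Phi^t(s,a)$. This action is played with conditional probability at least $\delta$ at every visit to $s$. Hence

$$\delta\,\psi_h\le\phi_h.\tag{3}$$

When a pair $(s,a)$ is played, the variable $\Lambda=e^{\beta(q(s,a)-r-v(s'))}$ has conditional mean $1$ and is at most $e^\beta$. The update rule and the arithmetic-geometric mean inequality give

$$\Phi^{t+1}(s,a)=\Lambda\,\Phi^t(s,a)^{1-\alpha}\,\Psi^t(s')^\alpha\le(1-\alpha)\Lambda\,\Phi^t(s,a)+\alpha e^\beta\,\Psi^t(s').$$

Let $B_h$ be the sum of $\Phi^1$ over the pairs of layer $h$, and $B=\sum_hB_h$. If $Q^1\equiv1$, then $B\le SA$. Only the played pair changes in each layer, and $\Phi$ stays positive. Summing the expected increments of layer $h$ over $t\le T$ therefore gives

$$-B_h\le\alpha T\big(e^\beta\psi_{h+1}-\phi_h\big).$$

Together with (3), this yields $\psi_h\le(e^\beta/\delta)\big(\psi_{h+1}+B_h/(\alpha T)\big)$. Consequently

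$$\psi_1\le(e^\beta/\delta)^H\Big(1+\frac B{\alpha T}\Big).$$

By Jensen's inequality, $v(s_1)-\frac1T\sum_t\mathbb EV^t(s_1)\le\lambda^{-1}\log\psi_1$, and the claim follows. ∎

**Lemma 4.2.** *For every $T$,*

$$\frac1T\sum_{t\le T}\mathbb EG_t\ \ge\ \frac1T\sum_{t\le T}\mathbb EV^t(s_1)-2H\varepsilon-\frac{SA}{\alpha T}.$$

*Proof.* By the usual telescoping of temporal differences, episode $t$ changes the sum of all table entries by

$$\alpha\Big(G_t-V^t(s_1)+\sum_{h\le H}\big(V^t(s_h^t)-Q^t(s_h^t,a_h^t)\big)\Big).$$

Each term of the inner sum is at most $2$, and vanishes unless step $h$ explores. The total change over $T$ episodes is at least $-SA$. Taking expectations completes the proof. ∎

The general guarantee follows.

**Proposition 4.3.** *In every MDP and for every initial table,*

$$J\ \ge\ \sup_\pi\mathrm{EVaR}_{Hc}(G^\pi)-H(\alpha+2\varepsilon),\qquad \mathcal R\le\sqrt{Hc/2}+H(\alpha+2\varepsilon).$$

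*In particular $\mathcal R\le3\min\{1,H\varepsilon+\sqrt{Hc}\}$. If $Q^1\equiv1$, then for every $T$,*

$$V^*-\frac1T\sum_{t\le T}\mathbb EG_t\le\sqrt{Hc/2}+H(\alpha+2\varepsilon)+\frac{2SA}{\alpha T}.$$

*Proof.* For the first inequality, combine the two lemmas, let $T\to\infty$, and take the supremum over $\beta$ and $\pi$.

Hoeffding's lemma gives $e_\beta(G^\pi)\ge\mathbb EG^\pi-\beta/8$. The choice $\beta=\sqrt{8Hc}$ yields the second inequality. It also yields the finite-time bound, because $c\ge\alpha\log2$ implies $\beta\ge\alpha$.

Finally, $\mathcal R\le1$ always holds, and $H\alpha\le\sqrt{Hc}/\log2$ when $Hc\le1$. ∎

**Remark.** The long-run bounds involve neither the number of states nor the probability of reaching them. A state may be visited with frequency $\delta^{H-1}$, yet $\delta$ enters only through its logarithm.

The constant can be improved on trees. This requires the limit behavior of the average (2).

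**Lemma 4.4.** *Let $X\in[0,1]$ have mean $\mu$ and variance $\sigma^2$, and let $b>0$. The following hold, with limits taken as $\alpha\to0$.*

*(i) $e_{\theta/\alpha}(Z)\to g_\theta(X)$ for all $\theta\in\mathbb R$.*

*(ii) If $z<\rho_b(X)$, then $\limsup\alpha\log\mathbb P(Z\le z)<-b$.*

*(iii) If $z>\rho_b(X)$, then $\liminf\alpha\log\mathbb P(Z<z)>-b$.*

*(iv) For all $\theta>0$,*

$$\tfrac12\theta e^{-\theta}\sigma^2\le\mu-e_\theta(X)\le\tfrac12\theta e^{\theta}\sigma^2,\qquad \tfrac14\theta e^{-\theta}\sigma^2\le\mu-g_\theta(X)\le\tfrac14\theta e^{\theta}\sigma^2.$$

*Proof.* (i) By independence, $e_{\theta/\alpha}(Z)=\sum_iw_i\,e_{\theta(1-\alpha)^i}(X)$. This is a Riemann sum of mesh $\alpha$ for $g_\theta(X)$.

(ii) Choose $\theta>0$ with $g_\theta(X)-b/\theta>z$. Markov's inequality gives $\alpha\log\mathbb P(Z\le z)\le\theta\big(z-e_{\theta/\alpha}(Z)\big)$, and (i) applies.

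(iii) By (i), $\alpha\log\mathbb Ee^{-\theta Z/\alpha}$ tends to $-\theta g_\theta(X)$, which is finite and differentiable on $\mathbb R$. Under these conditions the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) states that

$$\liminf\alpha\log\mathbb P(Z<z)\ge-\inf_{y<z}I(y),\qquad I(y)=\sup_{\theta\in\mathbb R}\theta\big(g_\theta(X)-y\big).$$

The function $I$ is convex, and $I(\mu)=0$ by Jensen's inequality. Moreover $I(\rho_b)\le b$. For $\theta>0$ this follows from the definition of $\rho_b$, and for $\theta<0$ it follows from $g_\theta\ge\mu\ge\rho_b$. For small $x>0$, the point $y=(1-x)\rho_b+x\mu$ then satisfies $y<z$ and $I(y)\le(1-x)b<b$.

(iv) For $x\in[0,\theta]$, the second derivative of $x\mapsto\log\mathbb Ee^{-xX}$ is the variance of $X$ under a tilted law whose density lies in $[e^{-\theta},e^\theta]$. It therefore lies in $[e^{-\theta}\sigma^2,e^\theta\sigma^2]$. Taylor's formula gives the bounds on $e_\theta$, and integration gives those on $g_\theta$. ∎

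An MDP is a *tree* if every non-terminal state other than $s_1$ is a possible successor of exactly one pair $(s,a)$.

**Proposition 4.5.** *In a tree, let $\theta>0$ and define backward $u(s)=\max_ag_\theta(r+u(s'))$. In the small-step limit,*

$$\liminf J\ge u(s_1)-Hc/\theta.$$

*If $b=Hc\le1/200$, it follows that $\limsup\mathcal R\le\frac12\sqrt b\,e^{8\sqrt b}$.*

*Proof.* Every state is visited infinitely often. Let $V_m(s)$ be the value of $V^t(s)$ in the episode of the $m$-th visit to $s$. In a tree, the sequence $(V_m(s))_m$ depends only on the random sequences attached to $s$ and its descendants. With $\lambda=\theta/\alpha$, put

$$\Psi_m(s)=e^{\lambda(u(s)-V_m(s))},\qquad\psi(s)=\limsup_{T\to\infty}\frac1T\sum_{m\le T}\mathbb E\Psi_m(s).$$

Fix $s$, and let $a$ attain the maximum defining $u(s)$. Let $Q_n$ be the estimate of $(s,a)$ after $n$ plays. Let $(r_n,s_n')$ be its $n$-th outcome, and $Y_n=r_n+u(s_n')\in[0,1]$. Action $a$ is played with probability at least $\delta$ at each visit, and at most $T$ times in $T$ visits. Hence

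$$\delta\sum_{m\le T}\mathbb E\Psi_m(s)\le\sum_{0\le n<T}\mathbb Ee^{\lambda(u(s)-Q_n)}.\tag{4}$$

Let $W=\lceil\alpha^{-2}\rceil$ and $n\ge W$. Denote by $k_n(s')$ the number of occurrences of $s'$ among the first $n-W$ outcomes. Keep only the last $W$ targets in $Q_n$, the other terms being nonnegative. Each kept target equals $Y_{n-i}$ minus a shortfall $u(s')-V_m(s')$, where $k_n(s')<m\le k_n(s')+W$. The shortfall is zero if $s'$ is terminal. Bounding the weighted sum of these shortfalls by the largest positive one gives

$$e^{\lambda(u(s)-Q_n)}\le\exp\Big(\lambda u(s)-\lambda\sum_{i<W}w_iY_{n-i}\Big)\cdot\Big(1+\sum_{s'}\sum_{j=1}^W\Psi_{k_n(s')+j}(s')\Big),$$

where $s'$ ranges over the non-terminal successors of $(s,a)$.

The first factor depends only on the last $W$ outcomes, and the second is independent of them. The omitted weights sum to $(1-\alpha)^W\to0$, so Lemma 4.4(i) shows that the first factor has mean $e^{o(1/\alpha)}$.

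The count $k_n(s')$ is independent of $(\Psi_m(s'))_m$. It is binomial, so $\sum_n\mathbb P(k_n(s')=k)=1/P(s'|s,a)$ for each $k$. Substituting in (4),

$$\psi(s)\le\frac{e^{o(1/\alpha)}}\delta\Big(1+W\sum_{s'}\frac{\psi(s')}{P(s'|s,a)}\Big).$$

Backward induction gives $\limsup\alpha\log\psi(s_1)\le Hc$. Jensen's inequality and Lemma 4.2 give $J\ge u(s_1)-\lambda^{-1}\log\psi(s_1)-2H\varepsilon$, which proves the first claim.

For the second claim take $\theta=4\sqrt b$ and $\beta=\frac12\theta e^{2\theta}$. Since $b\le1/200$, one has $\beta\le\theta$. Lemma 4.4(iv) then shows that $g_\theta\ge e_\beta$ on variables with values in $[0,1]$. By backward induction, $u(s_1)\ge\sup_\pi e_\beta(G^\pi)\ge V^*-\beta/8$. The limit regret is thus at most $b/\theta+\beta/8\le\frac12\sqrt b\,e^{8\sqrt b}$. ∎

## 5 Validation on explicit problems

This section examines three questions analytically. The first is which arm Q-learning prefers in a bandit. The second is whether the bound (1) is attained. The third is whether the constant of Proposition 4.5 is sharp.

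### 5.1 Proof of concept

When $H=1$, the floor and abandonment argument identifies the preference of the algorithm exactly.

**Proposition 5.1.** *Let $H=1$, with arm rewards $X^{(1)},\dots,X^{(A)}$. In the small-step limit, every arm $j$ that does not maximize $\rho_c(X^{(j)})$ satisfies*

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb P(a_1^t=j)\longrightarrow0.$$

*Proof.* Let arm $*$ be a maximizer, and choose $\rho_c(X^{(j)})<\ell'<\ell<\rho_c(X^{(*)})$. With $Z^{(i)}$ the average (2) for arm $i$, put

$$p_*=\mathbb P(Z^{(*)}\le\ell),\qquad p_j=\mathbb P(Z^{(j)}<\ell').$$

By Lemma 4.4, there is $\kappa>0$ such that $p_*\le\delta^{1+\kappa}$ and $p_j\ge\delta^{1-\kappa}$ for small $\alpha$.

Arm $j$ can be greedy only on one of the events

$$D_t=\{Q^t(*)<\ell\},\qquad E_t=\{Q^t(*)\ge\ell,\ Q^t(j)\ge\ell\}.$$

*Floor.* On $D_t$, arm $*$ is played with probability at least $\delta$. So $\delta\sum_{t\le T}\mathbb P(D_t)$ is at most the expected number of $n<T$ for which its estimate after $n$ plays is below $\ell$. This number is at most $p_*T+o(T)$.

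*Abandonment.* Passing from $E_t^c$ to $E_{t+1}$ requires playing one of the two arms while its estimate is below $\ell$ and the other is not. Such a play is exploratory. The expected number of stays in $E$ that begin by time $T$ is therefore at most $1+\varepsilon T$.

Let $W=\lceil\alpha^{-2}\rceil$. For small $\alpha$, and from any starting value, $W$ plays of arm $j$ bring its estimate below $\ell$ with probability at least $p_j$. Each stay in $E$ thus contains at most $W/p_j$ plays of arm $j$ in conditional expectation.

Altogether, the long-run frequency of arm $j$ is at most

$$\varepsilon+\frac{p_*}\delta+\frac{\varepsilon W}{p_j}\le\varepsilon+(1+AW)\,\delta^\kappa\longrightarrow0.\qquad∎$$

### 5.2 Artificial problems

A *lock* has one state $s_h$ per layer. For $h<H$, the action *go* leads from $s_h$ to $s_{h+1}$ with no reward. At $s_H$ it pays a random reward $X\in[0,1]$, and such a play is called a *draw*. The other $A-1$ actions *quit*: they end the episode with the sure reward

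$$d_h=z+\big(3(H-h)+1\big)\eta,$$

where $z\ge0$, $\eta>0$ and $z+3H\eta\le1$. All table entries remain in $[0,1]$. Let $N_T$ be the number of draws in $T$ episodes, and $f=\limsup_T\mathbb EN_T/T$.

The next lemma shows that a long enough dip at the last state causes *go* to be abandoned at every state.

**Lemma 5.2.** *Let $L\ge1$ be an integer, $p=\mathbb P(Z_1<z,\dots,Z_L<z)$, and $M=\lceil\frac2\alpha(H+\log\frac1\eta)\rceil$. If $\delta M/L\le1/2$, then $fp\le2\delta^H$ for every initial table.*

*Proof.* Every pair is played infinitely often. After an almost surely finite time, each quit estimate therefore stays within $\eta$ of its reward. The earlier episodes contribute $o(T)$ to $\mathbb EN_T$, and the bound below is uniform in the table. By the Markov property, this condition may be assumed from the start.

Let $x_h$ be the estimate of *go* at $s_h$. Call the table *closed* if *go* is greedy at no state. From a closed table, a draw has probability $\delta^H$.

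*Closing the lock.* Consider a stretch of episodes, each starting with $x_H<z$. Then *go* is not greedy at $s_H$. Put $y_H=0$, and $y_h=(x_h-d_{h+1}-\eta)_+$ for $h<H$.

For every $h$ one has $V(s_h)\le d_h+\eta+y_h$. An update of $x_h$ with $h<H$ therefore replaces $y_h$ by at most $(1-\alpha)y_h+\alpha y_{h+1}$. A visit to $s_H$ updates all these estimates. By induction over the episodes, after $j$ visits to $s_H$ within the stretch,

$$y_h\le2^{H-h}(1-\alpha/2)^j.$$

For $j\ge M$ this gives $y_h<\eta$, hence $x_h<d_{h+1}+2\eta=d_h-\eta$ for all $h<H$. Every episode of the stretch that follows its $M$-th visit to $s_H$ thus starts from a closed table.

*Counting.* Fix $m\ge1$ and condition on the history up to the $n$-th draw. Let $E$ be the event that $x_H<z$ after each of the draws $n+m,\dots,n+m+L-1$. Its conditional probability is at least

$$p_m=\mathbb P\Big(\max_{1\le i\le L}Z_i<z-(1-\alpha)^m\Big),$$

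and $p_m\to p$ as $m\to\infty$.

Consider the $M$ visits to $s_H$ that follow draw $n+m$. Their exploration decisions are independent of the earlier history and of all rewards. Each of them selects *go* with probability $\delta$. By Markov's inequality, fewer than $L$ do so with probability at least $1/2$.

If this happens together with $E$, then draw $n+m+L$ occurs after these $M$ visits, and is made from a closed table. Summing over $n\le N_T$,

$$\tfrac12p_m\,\mathbb EN_T\le\delta^HT+m+L.$$

Let $T\to\infty$, then $m\to\infty$. ∎

**Proposition 5.3.** *For all $H\ge1$, $A\ge2$ and $\alpha,\varepsilon\in(0,1]$, there is a tree with $H$ states on which, for every initial table,*

$$\mathcal R\ge10^{-7}\min\big\{1,H\varepsilon+\sqrt{Hc}\big\}.$$

*Proof.* First take the transitions of a lock, with $X\equiv1$ and all quit rewards equal to $0$. At each step, *go* is played with probability at most $1-\varepsilon/2$. The regret of this problem satisfies

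$$\mathcal R_1\ge1-(1-\varepsilon/2)^H\ge\tfrac13\min\{1,H\varepsilon\}.$$

This proves the claim if $H\varepsilon>10^{-6}$. Assume from now on that $H\varepsilon\le10^{-6}$.

Let $X$ be Bernoulli with mean $1/2$, and set

$$k=\Big\lfloor\min\Big\{\frac1\alpha,\frac H5\log\frac1\delta\Big\}\Big\rfloor\ge1,\qquad\omega=\frac{\sqrt{\alpha k}}{16},\qquad L=\Big\lceil\frac{2^{-11}}\alpha\Big\rceil.$$

Consider the lock with $z=\frac12-\frac\omega4$ and $\eta=\delta$.

*Probability of a dip.* The following block argument is standard (see Montgomery-Smith, 1990). Write $Z_1-\frac12=\frac12\sum_iw_i\xi_i$ with independent uniform signs $\xi_i$, and split the sum according to $i$ modulo $k$. Since $\alpha\le1/k$, one has $(1-\alpha)^{k-1}\ge1/e$. Each of the $k$ independent parts therefore has variance at least

$$\frac{\alpha^2}4\cdot\frac{e^{-2}}{1-(1-\alpha)^{2k}}\ge\frac\alpha{64k}.$$

Each part is symmetric, and its fourth moment is at most three times its squared variance. By the Paley–Zygmund inequality, it is at most $-\frac1{16}\sqrt{\alpha/k}$ with probability at least $3/32$. Hence

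$$\mathbb P\big(Z_1\le\tfrac12-\omega\big)\ge(3/32)^k\ge\delta^{H/2}.$$

*Duration of the dip.* For $1\le j<L$ one has $(1-\alpha)^j\ge1/2$ and

$$Z_{1+j}-\tfrac12=(1-\alpha)^j\big(Z_1-\tfrac12+U_j\big),\qquad U_j=\sum_{i=1}^j\alpha(1-\alpha)^{-i}\big(X_{1+i}-\tfrac12\big).$$

The sums $U_j$ are independent of $Z_1$ and have variance at most $(L-1)\alpha^2\le2^{-11}\alpha$. Since $\omega^2\ge2^{-8}\alpha$, Kolmogorov's maximal inequality shows that they all stay below $\omega/2$ with probability at least $1/2$. On this event, $Z_1\le\frac12-\omega$ implies $Z_1,\dots,Z_L<z$. So $p\ge\frac12\delta^{H/2}$.

*Conclusion.* Since $H\delta\le10^{-6}$,

$$\delta M/L\le3\cdot2^{11}\,\delta\Big(H+\log\frac1\delta\Big)\le\frac12.$$

Lemma 5.2 gives $f\le4\delta^{H/2}\le1/2$. A draw earns $1/2$ on average, any other episode earns at most $z+3H\delta$, and $V^*\ge1/2$. Using $\alpha k\ge\frac1{10}\min\{1,Hc\}$ and the nonnegativity of regret, the regret of this lock satisfies

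$$\mathcal R_2\ge\frac12\Big(\frac\omega4-3H\delta\Big)\ge\frac{\min\{1,\sqrt{Hc}\}}{405}-H\varepsilon.$$

The larger of the two lower bounds is at least their average with weights $4/5$ and $1/5$. That average is at least $\frac1{2025}\min\{1,H\varepsilon+\sqrt{Hc}\}$. ∎

Propositions 4.3 and 5.3 together establish (1).

### 5.3 The sharp constant on trees

No effort was made to optimize the constant of Proposition 5.3. In the small-step limit, the same locks match Proposition 4.5.

**Proposition 5.4.** *Let $b=Hc$, let $X\in[0,1]$ be non-constant, and let $\zeta>0$. There is a lock with final reward $X$ on which, in the small-step limit, $f\to0$ and*

$$\rho_b(X)\le\liminf J\le\limsup J\le\rho_b(X)+\zeta.$$

*Consequently, for $b\le1/200$,*

$$\tfrac12\sqrt b\,e^{-8\sqrt b}\ \le\ \sup_{\text{trees}}\ \limsup_{\alpha\to0}\mathcal R\ \le\ \tfrac12\sqrt b\,e^{8\sqrt b}.$$

*Proof.* Choose $z>\rho_b(X)$ and $\eta>0$ with $z+3H\eta\le\min\{1,\rho_b(X)+\zeta\}$. Lemma 5.2 applies with $L=1$, because $\delta M\to0$. Since $\delta^H=e^{-b/\alpha}$, Lemma 4.4(iii) gives $\delta^H/p\to0$, so $f\to0$. The upper bound on $J$ follows from $J\le d_1+f$.

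In a lock, $u(s_1)\ge g_\theta(X)$ for every $\theta>0$. Proposition 4.5 thus gives the lower bound on $J$.

Now let $X$ be Bernoulli with mean $1/2$, and $\theta_0=8\sqrt b$. For $\theta\le\theta_0$, Lemma 4.4(iv) gives

$$\frac12-g_\theta(X)+\frac b\theta\ge\frac{\theta e^{-\theta_0}}{16}+\frac b\theta\ge\tfrac12\sqrt b\,e^{-\theta_0}.$$

For $\theta>\theta_0$, the left-hand side is at least $\frac12-g_{\theta_0}(X)\ge\frac12\sqrt b\,e^{-\theta_0}$. Hence $\frac12-\rho_b(X)\ge\frac12\sqrt b\,e^{-8\sqrt b}$. Letting $\zeta\to0$ proves the lower bound on the regret. The upper bound is Proposition 4.5. ∎

**Discussion.** The risk aversion of Q-learning depends on the depth of the problem. Let $\rho_{2c}(X)<d<\rho_c(X)$. Offered the gamble $X$ or the sure reward $d$ in a single step, the algorithm takes the gamble (Proposition 5.1). Now put the gamble one step further, next to a second sure reward slightly below $d$. The algorithm refuses it (proof of Proposition 5.4), although the only new option is a dominated one.

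## 6 Discussion and perspectives

The main contribution is the worst-case long-run regret (1) of constant-step, $\varepsilon$-greedy Q-learning. One consequence is that no exploration rate achieves a worst-case regret of the order $\sqrt\alpha$ of the fluctuations themselves. Minimizing (1) over $\varepsilon$ gives the order $\min\{1,\sqrt{H\alpha\log(AH/\alpha)}\}$, reached at $\varepsilon=\sqrt{\alpha/H}$.

The other contribution is to measure the risk aversion that causes this loss. Its level is exactly $c=\alpha\log(A/\varepsilon)$ in bandits, and exactly $Hc$ in the worst locks.

Three questions are not answered here. For MDPs that are not trees, the leading constant in front of $\sqrt{Hc}$ is only placed between $1/2$ and $1/\sqrt2$. The policy followed in the small-step limit is not identified for general MDPs, and the example of section 5.3 shows that no single monotone criterion of the return describes it at all depths. Finally, matching bounds for discounted problems remain to be proved.
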